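\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hth}{\widehat{\bm\theta}}
\newcommand{\hv}{\widehat{\bm v}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Immigrated Urn Models -- A Short Proof of the Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Immigrated urn (IMU) models are randomization schemes for clinical
trials that include the drop-the-loser rule and its extensions with
estimated immigration rates. Their central limit theory rests on a strong
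Gaussian approximation of the allocation numbers, due to Zhang, Hu, Cheung
and Chan. In this paper, we give a short and elementary proof of that
theorem under the original assumptions. The key is an exact one-step
identity in which the number of immigration draws does not appear. A single
drift inequality controls the urn composition. The proof needs no moments
of the immigration runs, no time change along the immigration draws, and no
strong approximation theorem for martingales.
\end{abstract}

\section{Introduction}

1.1. {\em Urn models with immigration.} Urn models are a standard way of
letting the responses in a clinical trial guide later assignments (Hu and
Rosenberger, 2006). In the drop-the-loser (DL) rule of Ivanova (2003),
failures remove balls, and a special immigration ball refills the urn
whenever it is drawn. Ivanova analyzed the rule through a continuous-time
embedding, and Zhang et al.\ (2007) extended it to more general responses
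and targets. The IMU models of Zhang, Hu, Cheung and Chan (2011), hereafter
ZHCC, also let the immigration rates depend on the current parameter
estimates. The main result of ZHCC is their Theorem 2.2. It states that if
every treatment draw loses balls on average, then the urn stays small and
the allocation numbers are almost surely within $o(n^{1/2-\epsilon})$ of an
explicit Gaussian process.

The original proof has four substantial parts. (i) The conditional law of
the number of immigration draws between two subjects is computed, and its
moments are bounded. (ii) The urn size is bounded by a last-exit
decomposition, combined with a law of the iterated logarithm and an
estimate of the increments of a martingale. (iii) The total number of
immigration draws is determined up to $O(\sqrt{n\log\log n})$, and this
counting process is inverted in order to sum the estimation errors along
the immigration times. (iv) The strong approximation theorem of Zhang
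(2004) for martingale vectors is applied.

We know of no other proof of the full theorem. Zhang (2006, Section 5) gives
a brief argument for the DL rule, in which the rates are constant; it quotes
the bound in (ii) and uses (iv). The survey of Zhang (2014) states the
asymptotic results for IMU models without proof.

\medskip
1.2. {\em Objectives and organization of the paper.} Our aim is to prove
the full theorem without any of (i)--(iv). The simplifications are the
following.
\begin{enumerate}
\item[(a)] Before summing the urn recursion, we multiply each step by a
matrix that annihilates the \emph{current} immigration vector. The number
of immigration draws cancels exactly, and (iii) is no longer needed.
\item[(b)] We follow the urn one draw at a time. The $p$-th power of its
size then has a drift that is bounded above, by Taylor's formula. This
replaces (i) and (ii).
\item[(c)] We read the responses from one i.i.d.\ list for each treatment.
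In place of (iv), it is then enough to have a crude coupling for sums of
i.i.d.\ vectors, whose short proof we include.
\end{enumerate}

Several ingredients are borrowed. From ZHCC we keep the urn recursion, the
lower bound on the ball counts, the compactness argument for the rates, and
the way of deducing that each treatment receives a positive share of the
subjects. They also use the limit of the matrices in (a), after summation.
The summation by parts that accompanies (a) is familiar from stochastic
approximation (Benveniste, M\'etivier and Priouret, 1990). Step (b) is an
instance of the Lyapunov function method (see Menshikov, Popov and Wade,
2017), used with the argument of Robbins and Siegmund (1971). Response lists
are standard in adaptive allocation (Lai and Robbins, 1985; Melfi and Page,
2000). The coupling in (c) is classical, and our proof of it combines
Lindeberg's replacement method with blocking in the manner of Berkes and
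Philipp (1979).

Section 2 describes the model and states the results. Section 3 illustrates
the identity in (a) with two designs, and Section 4 concludes. All proofs
are in the appendix.

\section{The immigrated urn model}

2.1. {\em The basic IMU framework.} Vectors are rows, a prime denotes
transposition, and $\bm 1=(1,\ldots,1)$. The urn holds a fixed number
$Z_{0,0}$ of immigration balls, together with balls of $K$ treatment types.
Let $\bm Z_m=(Z_{m,1},\ldots,Z_{m,K})$ be the treatment counts after $m$
subjects, starting from a given $\bm Z_0\ge\bm 0$. Counts are real numbers
and may become negative. Each draw selects one of the $K+1$ types with
probability proportional to the positive part of its count. Subject $m$ is
randomized as follows.
\begin{enumerate}
\item[(a)] An immigration draw adds $\bm a_{m-1}$ to the treatment counts
and is followed by another draw.
\item[(b)] A draw of type $k\in\{1,\ldots,K\}$ assigns treatment $k$, and
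the response $\xi_{m,k}$ is observed. One ball of type $k$ is removed, and
$\bm D_m^{(k)}=(D_{m,k1},\ldots,D_{m,kK})$ is added to the treatment counts.
\end{enumerate}
The pair $(\xi_{m,k},\bm D_m^{(k)})$ is independent of everything observed
before it, including the draws for subject $m$. Let $X_{m,k}$ be the
indicator that subject $m$ receives treatment $k$, and put
$\bm X_m=(X_{m,1},\ldots,X_{m,K})$ and $\bm N_n=\sum_{m=1}^n\bm X_m$.

\medskip
2.2. {\em Notation and assumptions.} Let $\theta_k=\ep\xi_{1,k}$. The
immigration rates are $\bm a_m=\bm a(\hth_m)$, where
\[
\widehat\theta_{m,k}=\frac{c_1+\sum_{j=1}^mX_{j,k}\xi_{j,k}}{c_2+N_{m,k}},
\qquad c_1,c_2>0 .
\]
The function $\bm a(\cdot)=(a_1(\cdot),\ldots,a_K(\cdot))$ is defined on a
product set that contains $\bm\theta$ and all possible values of the
estimates. The assumptions are those of ZHCC.

\begin{assumption}\label{as1}
Each $a_k(\cdot)$ is positive and continuous, and is twice differentiable
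at $\bm\theta$.
\end{assumption}

\begin{assumption}\label{as2}
For each $k$, the vectors $(\xi_{m,k},\bm D_m^{(k)})$, $m\ge1$, are i.i.d.\
with a finite moment of order $p=2+\delta$, where $0<\delta\le2$. Moreover,
$D_{m,kj}\ge0$ for $j\ne k$, and $D_{m,kk}\ge-C$ for a constant $C\ge0$.
\end{assumption}

Let $\bm D_m$ be the matrix with rows $\bm D_m^{(k)}$, and let
$\bm H=(h_{kj})=\ep\bm D_1$. We consider the case $\bm H\bm 1'<\bm 1'$. The
matrix $\bm P=(\bm H+C\bm I)/(1+C)$ is then nonnegative with row sums below
one, so $(\bm I-\bm H)^{-1}=(1+C)^{-1}\sum_{j\ge0}\bm P^j$. Hence
\[
\bm u(\bm y)=\bm a(\bm y)(\bm I-\bm H)^{-1}\quad\text{and}\quad
\bm v(\bm y)=\frac{\bm u(\bm y)}{\bm u(\bm y)\bm 1'}
\]
have positive entries, are continuous, and are twice differentiable at
$\bm\theta$. Write $\bm v=\bm v(\bm\theta)$ and
\[
\bm A=(\bm I-\bm H)^{-1}(\bm I-\bm 1'\bm v),\qquad
\bm\Gamma=\diag\Big(\frac1{v_1},\ldots,\frac1{v_K}\Big)
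\frac{\partial\bm v(\bm\theta)}{\partial\bm\theta},
\]
where the derivative has $(j,k)$ entry $\partial v_k/\partial\theta_j$. Let
$\bm e_k$ be the $k$-th unit vector, and define the $2K\times2K$ matrix
\begin{equation}\label{Lambda}
\bm\Lambda=\begin{pmatrix}\bm\Lambda_{11}&\bm\Lambda_{12}\\
\bm\Lambda_{12}'&\bm\Lambda_{22}\end{pmatrix}
=\sum_{k=1}^Kv_k\Var\{(\bm D_1^{(k)},\ \xi_{1,k}\bm e_k)\}.
\end{equation}
Thus $\bm\Lambda_{11}=\sum_kv_k\Var\{\bm D_1^{(k)}\}$, the $(j,k)$ entry of
$\bm\Lambda_{12}$ is $v_k\Cov\{D_{1,kj},\xi_{1,k}\}$, and
$\bm\Lambda_{22}=\diag(v_k\Var\{\xi_{1,k}\})$, as in (2.2) of ZHCC. Finally,
put
\[
\bm M_n=\sum_{m=1}^n\bm X_m(\bm D_m-\bm H),\qquad
\bm Q_n=\sum_{m=1}^n\sum_{k=1}^KX_{m,k}(\xi_{m,k}-\theta_k)\bm e_k .
\]
We write $x_n=O^*(n^\gamma)$ if, almost surely, $x_n=O(n^{\gamma+\eta})$ for
every $\eta>0$. Constants implied in almost sure bounds may be random.

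\medskip
2.3. {\em Main asymptotic results.} The first theorem contains everything
that depends on the urn mechanism.

\begin{theorem}\label{thlin}
Let Assumptions \ref{as1} and \ref{as2} hold, with $\bm H\bm 1'<\bm 1'$ and
$Z_{0,0}>0$. Then $\bm Z_n=O^*(n^{1/p})$, $\bm N_n-n\bm v=O^*(n^{1/2})$, and
\begin{equation}\label{linear}
\bm N_n-n\bm v=\bm M_n\bm A+\int_1^n\frac{\bm Q_{\fl x}}{x}\,dx\;\bm\Gamma
+O^*(n^{1/p}).
\end{equation}
\end{theorem}

Replacing $(\bm M,\bm Q)$ by a Wiener process gives the theorem of ZHCC. As
usual for strong approximations, the urn process may be redefined on a
richer probability space without changing its law.

\begin{theorem}[Zhang, Hu, Cheung and Chan]\label{thmain}
Under the conditions of Theorem \ref{thlin}, there are $\epsilon>0$ and a
$2K$-dimensional Wiener process $(\bm W(t),\bm B(t))$ with
$\Var\{(\bm W(t),\bm B(t))\}=t\bm\Lambda$ such that, almost surely,
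$Z_{n,k}=o(n^{1/2-\epsilon})$ for $k=1,\ldots,K$, and
\begin{equation}\label{gauss}
\bm N_n-n\bm v=\bm W(n)\bm A+\int_0^n\frac{\bm B(x)}{x}\,dx\;\bm\Gamma
+o(n^{1/2-\epsilon}).
\end{equation}
\end{theorem}

\begin{remark}\label{remrate}\rm
If the sharp invariance principle for i.i.d.\ vectors is used instead of our
elementary coupling, then every $0<\epsilon<1/2-1/(2+\delta)$ is admissible
in Theorem \ref{thmain}. This is verified at the end of the appendix.
\end{remark}

\section{Examples and applications}

Put $\hv_m=\bm v(\hth_m)$ and
$\bm A_m=(\bm I-\bm H)^{-1}(\bm I-\bm 1'\hv_m)$, and write
$\Delta x_m=x_m-x_{m-1}$. The identity behind Theorem \ref{thlin} is
\begin{equation}\label{key}
\bm X_m=\hv_{m-1}+(\Delta\bm M_m-\Delta\bm Z_m)\bm A_{m-1}.
\end{equation}
It expresses each assignment as the current estimate of the target, plus a
martingale difference, plus a term that nearly telescopes. The next two
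examples separate the two sources of variability.

\medskip\noindent{\it Example 1: Constant immigration rates.} For the DL
rule and its generalizations with constant rates, $\hv_m=\bm v$ and
$\bm A_m=\bm A$. Summing (\ref{key}) gives
$\bm N_n-n\bm v=(\bm M_n-\bm Z_n+\bm Z_0)\bm A$ exactly. For the DL rule,
this recovers the computation in Zhang (2006).

\medskip\noindent{\it Example 2: An estimated target.} To target a positive
probability vector $\bm\rho(\bm\theta)$, one may take
$\bm D_m\equiv\bm 0$ and $\bm a(\cdot)=\bm\rho(\cdot)$. Then
$\bm M_n=\bm 0$, and the summed form (\ref{plugin}) of the identity reads
\[
\bm N_n=\sum_{m=0}^{n-1}\bm\rho(\hth_m)+O^*(n^{1/p}).
\]
On the scale $\sqrt n$, all of the variability therefore comes from
estimating $\bm\theta$.

\section{Conclusions}

We have derived the Gaussian approximation for IMU models from one identity,
one drift inequality and a coupling of i.i.d.\ sums. The fluctuations of the
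immigration process play no part: we use only that the number of
immigration draws is of order $n$. The drawing rule enters through two facts
alone. A type with a nonpositive count is never drawn, and the probability
of immigration times the size of the urn is bounded. The argument relies on
a strictly negative drift, and it does not address asymptotic normality when
$\bm H\bm 1'=\bm 1'$.

\section*{Appendix. Proofs}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{lemma}{0}

We fix a construction of the urn and state three lemmas. We then prove the
two theorems, and finally the lemmas. The letter $c$ denotes non-random
constants that may change from line to line. For nonnegative random
variables $y_j$ and $\gamma\ge0$, we shall use that
\begin{equation}\label{mean}
\ep y_j=O(j^{\gamma-1})\quad\text{implies}\quad
\sum_{j\le n}y_j=O^*(n^\gamma),
\end{equation}
which holds because $\sum_jy_jj^{-\gamma-\eta}$ has a finite mean for every
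$\eta>0$.

Take $K$ independent lists, the $k$-th consisting of i.i.d.\ copies
$(\xi^*_{i,k},\bm D^*_{i,k})$, $i\ge1$, of $(\xi_{1,k},\bm D_1^{(k)})$. Give
entry $i$ of list $k$ to the $i$-th subject who receives treatment $k$, and
make the draws with independent uniform variables. No entry is inspected
before it is used, so the observed process has the law described in
Section 2. Define
\[
\bm S_k(i)=\sum_{l=1}^i\big(\bm D^*_{l,k}-\bm e_k\bm H,\
(\xi^*_{l,k}-\theta_k)\bm e_k\big),\qquad
g_k(i)=\frac{c_1+\sum_{l=1}^i\xi^*_{l,k}}{c_2+i}.
\]
Then
\begin{equation}\label{lists}
(\bm M_n,\bm Q_n)=\sum_{k=1}^K\bm S_k(N_{n,k}),\qquad
\widehat\theta_{n,k}=g_k(N_{n,k}).
\end{equation}
By the strong law, $g_k(i)\to\theta_k$ a.s. Whatever the allocations are,
the estimates thus stay in the compact set
$\prod_k\{\theta_k,g_k(0),g_k(1),\ldots\}$. By continuity, there are random
$0<\underline c\le\overline c<\infty$ with
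\begin{equation}\label{compact}
a_k(\hth_m),\ u_k(\hth_m)\in[\underline c,\overline c]\quad
\text{for all }m,k\quad a.s.
\end{equation}

\begin{lemma}\label{lemgrowth}
Let $V_t,b_t\ge0$ be adapted to a filtration $(\mathcal G_t)_{t\ge0}$, with
$V_0$ constant and $\ep[V_{t+1}|\mathcal G_t]\le V_t+b_t$. If
$b_t=O^*(t^{\gamma-1})$ for some $\gamma\ge0$, then $V_t=O^*(t^\gamma)$.
\end{lemma}

For instance, $V_t=\|\bm S_k(t)\|^2$ satisfies the hypothesis with constant
$b_t$. Since $N_{n,k}\le n$, (\ref{lists}) gives
\begin{equation}\label{MQ}
(\bm M_n,\bm Q_n)=O^*(n^{1/2}).
\end{equation}

\begin{lemma}\label{lemurn}
Under the conditions of Theorem \ref{thlin}, almost surely each subject is
assigned after finitely many draws, $\bm Z_n=O^*(n^{1/p})$, and
$\liminf_nN_{n,k}/n>0$ for $k=1,\ldots,K$.
\end{lemma}

\begin{lemma}\label{lemiid}
Let $\bm S(i)$ be the partial sums of i.i.d.\ centered random vectors with a
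finite moment of order $p>2$. There are $\kappa\in(0,1/2)$, depending only
on $p$, and a coupling of $\bm S$ with a Wiener process $\bm G$,
$\Var\{\bm G(t)\}=t\Var\{\bm S(1)\}$, with the following property. Almost
surely, for every function $i(x)=x+O(x^{2/3})$ with nonnegative integer
values,
\[
\bm S(i(x))-\bm G(x)=O(x^\kappa)\quad\text{as }x\to\infty .
\]
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thlin}.} If $\nu_m$ immigration draws
are made for subject $m$, then
\begin{equation}\label{balance}
\bm X_m(\bm I-\bm H)=\nu_m\bm a_{m-1}+\Delta\bm M_m-\Delta\bm Z_m .
\end{equation}
Multiply on the right by $\bm A_{m-1}$. The left side becomes
$\bm X_m-\hv_{m-1}$, because $\bm X_m\bm 1'=1$. Also
$\bm a_{m-1}\bm A_{m-1}=\bm u(\hth_{m-1})(\bm I-\bm 1'\hv_{m-1})=\bm 0$.
This proves (\ref{key}), and summation gives
\begin{equation}\label{summed}
\bm N_n=\sum_{m=0}^{n-1}\hv_m+\bm M_n\bm A+\bm L_n-\bm R_n,
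\end{equation}
where
\[
\bm L_n=\sum_{m=1}^n\Delta\bm M_m(\bm A_{m-1}-\bm A),\qquad
\bm R_n=\sum_{m=1}^n\Delta\bm Z_m\bm A_{m-1}.
\]
By (\ref{MQ}) and Lemma \ref{lemurn},
\begin{equation}\label{theta}
\widehat\theta_{m,k}-\theta_k
=\frac{Q_{m,k}+c_1-c_2\theta_k}{c_2+N_{m,k}}=O^*(m^{-1/2}),
\end{equation}
so Taylor's formula at $\bm\theta$ yields
\begin{equation}\label{taylor}
\hv_m-\bm v=(\hth_m-\bm\theta)
\frac{\partial\bm v(\bm\theta)}{\partial\bm\theta}+O^*(m^{-1})
=O^*(m^{-1/2}).
\end{equation}

Consider $\bm L_n$ first. Let $\mathcal F_m$ be the observed history of the
first $m$ subjects. The matrix $\bm A_m$ is an affine function of the
probability vector $\hv_m$, so it is bounded and $\mathcal F_m$-measurable.
Thus $\bm L_n$ is a martingale, and
\[
\ep[\|\bm L_{m+1}\|^2|\mathcal F_m]\le\|\bm L_m\|^2+c\|\hv_m-\bm v\|^2 .
\]
By (\ref{taylor}) and Lemma \ref{lemgrowth} with $\gamma=0$, we get
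$\bm L_n=O^*(1)$.

For $\bm R_n$, note that
$\Delta g_k(i)=(\xi^*_{i,k}-g_k(i-1))/(c_2+i)$ and that $g_k$ is a.s.\
bounded. By (\ref{lists}) and (\ref{mean}),
\[
\sum_{m=1}^n\|\Delta\hth_m\|\le\sum_{k=1}^K\sum_{i=1}^n|\Delta g_k(i)|
=O\Big(\sum_{k=1}^K\sum_{i=1}^n\frac{1+|\xi^*_{i,k}|}{i}\Big)=O^*(1).
\]
The first equality in (\ref{taylor}) then gives
$\sum_{m\le n}\|\Delta\bm A_m\|=O^*(1)$. Summation by parts and Lemma
\ref{lemurn} show that
\[
\bm R_n=\bm Z_n\bm A_n-\bm Z_0\bm A_0-\sum_{m=1}^n\bm Z_m\Delta\bm A_m
=O^*(n^{1/p}).
\]

Hence (\ref{summed}) becomes
\begin{equation}\label{plugin}
\bm N_n-n\bm v=\bm M_n\bm A+\sum_{m=0}^{n-1}(\hv_m-\bm v)+O^*(n^{1/p}).
\end{equation}
The right side is $O^*(n^{1/2})$ by (\ref{MQ}) and (\ref{taylor}). For
$m=\fl x$, the denominator in (\ref{theta}) is therefore
$xv_k+O^*(x^{1/2})$, and (\ref{taylor}) reads
\[
\hv_{\fl x}-\bm v=\frac{\bm Q_{\fl x}}{x}\,\bm\Gamma+O^*(x^{-1}).
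\]
Integrating over $[1,n]$ and substituting in (\ref{plugin}) proves
(\ref{linear}). $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thmain}.} The walk $\bm S_k$
determines list $k$. We may therefore build the urn from $K$ independent
pairs $(\bm S_k,\bm G_k)$, each coupled as in Lemma \ref{lemiid}. Set
\[
(\bm W(t),\bm B(t))=\sum_{k=1}^K\bm G_k(v_kt).
\]
By (\ref{Lambda}), this is a Wiener process with covariance $t\bm\Lambda$.
Theorem \ref{thlin} allows us to apply Lemma \ref{lemiid} to $\bm S_k$ with
$i(x)=N_{\fl{x/v_k},k}$. With (\ref{lists}), this gives
\begin{equation}\label{couple}
(\bm M_{\fl x},\bm Q_{\fl x})=(\bm W(x),\bm B(x))+O(x^\kappa)\quad a.s.
\end{equation}
Substitute this in (\ref{linear}), and note that
$\int_0^1\|\bm B(x)\|x^{-1}dx$ is a.s.\ finite because its mean is finite.
Both assertions follow for any $0<\epsilon<1/2-\max(\kappa,1/p)$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lemgrowth}.} Fix $\eta>0$ and put
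$T_t=\sum_{i<t}b_i(i+1)^{-\gamma-\eta}$, so that $T_\infty<\infty$ a.s. For
a positive integer $J$, stop the process
\[
V_t(t+1)^{-\gamma-\eta}+J-T_t
\]
at the stopping time $\min\{t:T_{t+1}>J\}$. The result is a nonnegative
supermartingale, so it is a.s.\ bounded. Hence $V_t=O(t^{\gamma+\eta})$
a.s.\ on $\{T_\infty\le J\}$. Now let $J\to\infty$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lemurn}.} Let $t$ count all draws,
including immigration draws. Write $\bm z_t$ for the treatment counts and
$\mathcal G_t$ for the observed history after $t$ draws and the resulting
updates. A count can decrease only when its own type is drawn. It is
positive at that moment and falls by at most $C+1$. Hence
$z_{t,k}\ge-C-1$, and it suffices to bound
\[
Y_t=\sum_{k=1}^K(z_{t,k}+C+1)\ge0
\]
in order to bound $\bm z_t$. The next draw is an immigration draw with
probability $\pi_t=Z_{0,0}/(Z_{0,0}+\sum_kz_{t,k}^+)$, so
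\[
\pi_tY_t\le Z_{0,0}+K(C+1).
\]
Put $d_t=Y_{t+1}-Y_t$. On an immigration draw, $d_t$ equals the sum
$\alpha_t$ of the current immigration rates. On a treatment draw, $d_t$ has
a bounded conditional $p$-th moment and a conditional mean of at most $-h$,
where $h=\min_k(1-\sum_jh_{kj})>0$. With $\beta_t=c(1+\alpha_t)^p$ and $c$
large, we obtain
\[
Y_t\,\ep[d_t|\mathcal G_t]\le-hY_t+\pi_tY_t(\alpha_t+h)\le-hY_t+\beta_t,
\qquad \ep[d_t^2+|d_t|^p\,|\,\mathcal G_t]\le\beta_t .
\]
Taylor's formula gives
$Y_{t+1}^p\le Y_t^p+pY_t^{p-1}d_t+c(Y_t^{p-2}d_t^2+|d_t|^p)$. Therefore
\begin{equation}\label{drift}
\ep[Y_{t+1}^p|\mathcal G_t]\le Y_t^p+b_t,\qquad
b_t=\sup_{y\ge0}\big\{c\beta_t(y^{p-2}+1)-phy^{p-1}\big\}.
\end{equation}
Here $b_t$ is a finite nondecreasing function of $\alpha_t$, and
$\alpha_t\le K\overline c$ by (\ref{compact}). Lemma \ref{lemgrowth} with
$\gamma=1$ shows that $Y_t$, and hence $\bm z_t$, is $O^*(t^{1/p})$.

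An endless run of immigration draws would make $Y_t$ grow linearly, so it
does not occur. Subject $n$ is thus assigned at a finite draw
$t_n=n+N_{n,0}$, where $N_{n,0}=\sum_{m\le n}\nu_m$, and
$\bm Z_n=\bm z_{t_n}=o(t_n)$. Summing the recursion (\ref{balance}) and
using (\ref{MQ}), we find
$\bm N_n=\sum_{m=1}^n\nu_m\bm u(\hth_{m-1})+o(t_n)$. By (\ref{compact}),
\[
\underline c\,N_{n,0}-o(t_n)\le N_{n,k}\le\overline c\,N_{n,0}+o(t_n),
\qquad k=1,\ldots,K .
\]
Summing the left inequalities over $k$ gives $t_n=O(n)$, whence
$\bm Z_n=O^*(n^{1/p})$. Summing the right ones then gives
$\liminf N_{n,0}/n\ge1/(K\overline c)$. So
$\liminf N_{n,k}/n\ge\underline c/(K\overline c)>0$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lemiid}.} We may assume $p\le3$.
Let $f$ be $1$-Lipschitz, and let $f_\sigma$ be its convolution with the
$N(\bm 0,\sigma^2\bm I)$ density. Then $|f-f_\sigma|\le c\sigma$, and the
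second and third derivatives of $f_\sigma$ are bounded by $c/\sigma$ and
$c/\sigma^2$. For an increment $\bm y$, the second-order Taylor expansion of
$f_\sigma$ thus has a remainder of at most
\[
c\min(\|\bm y\|^2/\sigma,\ \|\bm y\|^3/\sigma^2)\le c\sigma^{1-p}\|\bm y\|^p .
\]
Replace the summands of $\bm S(\ell)$ one at a time by independent Gaussian
vectors with the same mean and covariance. The terms of order at most two
cancel in expectation, so
\[
|\ep f(\bm S(\ell))-\ep f(\bm G(\ell))|\le c(\sigma+\ell\sigma^{1-p})
=2c\,\ell^{1/p}\quad\text{for }\sigma=\ell^{1/p}.
\]
By the Kantorovich--Rubinstein theorem (Dudley, 2002, Section 11.8), the
supremum of the left side over $1$-Lipschitz $f$ equals the infimum of
$\ep\|\bm S(\ell)-\bm G(\ell)\|$ over couplings. Choose a coupling for which
this mean is at most $c\,\ell^{1/p}$. Extend it to the two paths on
$[0,\ell]$ by sampling each from its conditional law given its endpoint.

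Fix an integer $r>2(p-1)/(p-2)$; in particular $r>4$. Use the above coupling
independently for the increments on each block $[(j-1)^r,j^r]$, $j\ge1$, and
concatenate the paths. Block $j$ has length of order $j^{r-1}$. Let $w_j$ be
the sum of the oscillations of $\bm S$ and $\bm G$ on it. The inequalities
of Doob and Marcinkiewicz--Zygmund give $\ep w_j^p=O(j^{(r-1)p/2})$.
Applying (\ref{mean}) to the coupling errors of the blocks, and to $w_j^p$,
we get
\[
\bm S(j^r)-\bm G(j^r)=O^*(j^{1+(r-1)/p}),\qquad
w_j=O^*(j^{1/p+(r-1)/2}).
\]
Both exponents are less than $r/2$, and hence less than $r\kappa$ for some
$\kappa<1/2$. If $x$ lies in block $j$, then
$i(x)-x=O(j^{2r/3})=o(j^{r-1})$. For large $j$, the point $i(x)$ therefore
lies in the same block or an adjacent one, and
\[
\|\bm S(i(x))-\bm G(x)\|\le\|\bm S(j^r)-\bm G(j^r)\|+w_{j-1}+w_j+w_{j+1}
=O(x^\kappa).\quad\Box
\]

\medskip\noindent{\bf Proof of Remark \ref{remrate}.} This refinement alone
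uses the following two published results. First, centered i.i.d.\ vectors
with a finite moment of order $p>2$ admit a coupling with
$\bm S(i)-\bm G(i)=o(i^{1/p})$ a.s.\ (Einmahl, 1987a, 1987b, 1989). Second,
for $0<\gamma<1$, the increments of a Wiener process over subintervals of
$[0,T]$ of length at most $T^\gamma$ are uniformly
$O(\sqrt{T^\gamma\log T})$ a.s.\ (Cs\"org\H{o} and R\'ev\'esz, 1981, Theorem
1.2.1). Since $N_{\fl x,k}=v_kx+O^*(x^{1/2})$, they give (\ref{couple}) with
error $o(x^{1/p})+O^*(x^{1/4})$. This is $O^*(x^{1/p})$ because $p\le4$, and
(\ref{linear}) completes the proof. $\Box$

\bigskip
\begin{center}REFERENCES\end{center}
\footnotesize
\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}

\item {\sc Benveniste, A., M\'etivier, M.} and {\sc Priouret, P.} (1990).
{\em Adaptive Algorithms and Stochastic Approximations}. Springer, Berlin.

\item {\sc Berkes, I.} and {\sc Philipp, W.} (1979). Approximation theorems
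for independent and weakly dependent random vectors. {\em Ann. Probab.}
{\bf 7} 29--54.

\item {\sc Cs\"org\H{o}, M.} and {\sc R\'ev\'esz, P.} (1981). {\em Strong
Approximations in Probability and Statistics}. Academic Press, New York.

\item {\sc Dudley, R. M.} (2002). {\em Real Analysis and Probability}.
Cambridge Univ. Press.

\item {\sc Einmahl, U.} (1987a). A useful estimate in the multidimensional
invariance principle. {\em Probab. Theory Related Fields} {\bf 76} 81--101.

\item {\sc Einmahl, U.} (1987b). Strong invariance principles for partial
sums of independent random vectors. {\em Ann. Probab.} {\bf 15} 1419--1440.

\item {\sc Einmahl, U.} (1989). Extensions of results of Koml\'os, Major,
and Tusn\'ady to the multivariate case. {\em J. Multivariate Anal.} {\bf 28}
20--68.

\item {\sc Hu, F.} and {\sc Rosenberger, W. F.} (2006). {\em The Theory of
Response-Adaptive Randomization in Clinical Trials}. Wiley.

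\item {\sc Ivanova, A.} (2003). A play-the-winner-type urn design with
reduced variability. {\em Metrika} {\bf 58} 1--13.

\item {\sc Lai, T. L.} and {\sc Robbins, H.} (1985). Asymptotically
efficient adaptive allocation rules. {\em Adv. in Appl. Math.} {\bf 6}
4--22.

\item {\sc Melfi, V. F.} and {\sc Page, C.} (2000). Estimation after
adaptive allocation. {\em J. Statist. Plann. Inference} {\bf 87} 353--363.

\item {\sc Menshikov, M., Popov, S.} and {\sc Wade, A.} (2017).
{\em Non-homogeneous Random Walks: Lyapunov Function Methods for
Near-Critical Stochastic Systems}. Cambridge Univ. Press.

\item {\sc Robbins, H.} and {\sc Siegmund, D.} (1971). A convergence theorem
for non negative almost supermartingales and some applications. In
{\em Optimizing Methods in Statistics} (J. S. Rustagi, ed.) 233--257.
Academic Press, New York.

\item {\sc Zhang, L.-X.} (2004). Strong approximations of martingale vectors
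and their applications in Markov-chain adaptive designs. {\em Acta Math.
Appl. Sinica, English Series} {\bf 20} 337--352.

\item {\sc Zhang, L.-X.} (2006). Adaptive allocation theory in clinical
trials. arXiv:math/0612811.

\item {\sc Zhang, L.-X.} (2014). Response-adaptive randomization: an
overview of designs and asymptotic theory. arXiv:1412.1553.

\item {\sc Zhang, L.-X., Chan, W. S., Cheung, S. H.} and {\sc Hu, F.}
(2007). A generalized drop-the-loser urn for clinical trials with delayed
responses. {\em Statist. Sinica} {\bf 17} 387--409.

\item {\sc Zhang, L.-X., Hu, F., Cheung, S. H.} and {\sc Chan, W. S.}
(2011). Immigrated urn models---theoretical properties and applications.
{\em Ann. Statist.} {\bf 39} 643--671. Numbering is quoted from
arXiv:0812.3698.
\end{enumerate}

\end{document}
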